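\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\mD}{\mathcal D}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Limits of Gap Expansion:\\
Sharp Thresholds for Conservative Model-based Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gap-expanding property of the offline algorithms DROMO and COMBO: a large
enough conservative weight should raise the learned value of the dataset relative to
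that of the model rollouts. The existing guarantee chooses a new weight at every
iteration. We determine when bounded weights suffice for tabular policy evaluation. Let
$f$ be the fraction of synthetic samples, $\gamma$ the discount factor, and
$H=1/(1-\gamma)$. With an exact model, bounded weights suffice in every MDP if and only
if $f\ge\gamma$. For $f<\gamma$, a large constant weight shrinks the gap in a three-state
MDP, and the optimal worst-case growth factor of the weights is exactly $\gamma/f$ per
iteration. Model error $\varepsilon$ lowers the largest admissible fraction of real data
from $1/H$ to $\Theta\big(1/(H+H^2\log(1+\varepsilon H))\big)$, and we find the sharp
constant as $\varepsilon H^2\to\infty$. Finally, for fixed $f$ and long horizons, DROMO's
variance regularizer cannot prevent the failure until its weight is within a constant
factor of one that makes the critic independent of the action.
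\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

Offline reinforcement learning (RL) trains an agent on a fixed dataset. Since the agent
cannot test its value estimates, many algorithms bias the critic against behavior that
the data do not support. CQL \citep{cql} adds a term to the regression loss that lowers
Q-values under the current policy and raises them on the dataset. COMBO \citep{combo}
applies this term to rollouts of a learned model, and trains on a mixture of real and
synthetic transitions. DROMO \citep{dromo} also penalizes the standard deviation of the
critic across actions.

One argument for these methods is that they are \emph{gap-expanding}: the learned critic
prefers the data to the policy's samples by a larger margin than the true Q-function does.
\citet[Theorem 3.4]{cql} state this for the actions at each state.
\citet[Theorem 4.4]{dromo} state it for the state-action distributions of the dataset and
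the rollouts, and this is the version we study. The argument concerns a single update.
The newest penalty always widens the gap, so a large enough weight overrides whatever came
before. However, earlier penalties return through the Bellman backup, and they can return
with the wrong sign. The argument therefore leaves open whether the weights can stay
bounded, as they do in any implementation.

The main contribution of this work is to answer that question. The answer depends on the
fraction $1-f$ of real data in a batch, which the existing guarantee does not restrict.
In Section~\ref{sec:exact} we show that, with an exact model, the threshold is
$1-f=1-\gamma$, and that beyond it the weights must grow by a factor $\gamma/f$ per
iteration in the worst case. For $\gamma=0.99$ and an even mixture this factor is $1.98$.
In Section~\ref{sec:error} we locate the threshold as a function of the model error. For
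any fixed positive error it is $(1+o(1))/(H^2\log H)$, where $H=1/(1-\gamma)$. In
Section~\ref{sec:variance} we let the variance weight grow with the conservative weight,
and show how large it must be before it can help.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and the critic update.

\subsection{MDP and Policy Evaluation}

We work with a finite MDP with kernel $T$, initial distribution $\mu$ and discount factor
$\gamma\in(0,1)$. Action sets may depend on the state. True, observed and synthetic rewards
are bounded in absolute value by $R_{\max}$. We write $h=1-\gamma$ and $H=1/h$. A policy
$\pi$ is fixed, and $Q^k$ is its $k$-th exact Bellman iterate, starting from $Q^0=0$. We
often use the convex function
\[
\phi(z)=z\log z-z+1\ge0\qquad(z\ge0),
\]
for which $\phi(0)=1$ and $\phi(1)=0$.

\subsection{Offline Data and Model Rollouts}

The dataset $\mD$ has state-action distribution $d$ and next-state kernel $\tilde T$. The
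rollouts have state-action distribution $\rho(s,a)=\rho(s)\pi(a|s)$ and next-state kernel
$\hat T$. For $f\in(0,1)$, the training distribution is
\[
d_f=f\rho+(1-f)d .
\]
Thus $f$ is the \emph{synthetic} fraction, as in the definition of $d_f$ in
\citet[Section 2.3]{dromo}. It is called $1-f$ by \citet{combo}. An \emph{instance}
consists of these objects, subject to the following assumption.

\begin{assumption}
We have $\rho\ne d$, $d_f(s,a)>0$ for all pairs, and
\begin{equation}\label{eq:flow-rho}
\gamma\sum_{s,a}\rho(s,a)\hat T(s'|s,a)\le\rho(s')\qquad\text{for all }s'.
\end{equation}
\end{assumption}

If $\rho=d$ there is no gap to expand, and $d_f>0$ makes the update well defined.
Inequality~\eqref{eq:flow-rho} says that $\rho$ is a discounted occupancy measure of $\pi$
in the model. The rollouts may start from any distribution, including the dataset states.

The \emph{model error} of an instance is the largest total variation distance between
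$\hat T(\cdot|s,a)$ and $\tilde T(\cdot|s,a)$ over pairs where $\rho$ and $d$ are both
positive. It is zero for the count-based model of any finite dataset. An instance is
\emph{flow-consistent} if
\begin{equation}\label{eq:flow-d}
\gamma\sum_{s,a}d(s,a)\tilde T(s'|s,a)\le d(s')\qquad\text{for all }s'.
\end{equation}
In a \emph{population instance}, $\tilde T=T$, the distribution $d$ is the discounted
occupancy measure of a behavior policy $\pi_b$, and both $d$ and $\rho$ start from $\mu$.
Population instances are flow-consistent. All our counterexamples are population instances
with zero rewards.

\subsection{Conservative Model-based Critics}

Given $\alpha\ge0$ and a \emph{schedule} $\beta_1,\beta_2,\ldots\ge0$, the DROMO critic
starts from $\hat Q^0=0$ and computes
\begin{equation}\label{eq:update}
\hat Q^k=\argmin_Q\ \frac12\E\Big[\big(Q(s,a)-r-\gamma\E_{a'\sim\pi}\hat Q^{k-1}(s',a')\big)^2\Big]
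+\alpha R(Q)+\beta_k\big(\E_\rho Q-\E_dQ\big).
\end{equation}
The transition $(s,a,r,s')$ is synthetic with probability $f$ and real otherwise. The
regularizer is
\begin{equation}\label{eq:R}
R(Q)=\sum_s\frac{d_f(s)}{\sqrt{|\mD(s)|}}\,\sd_{a\sim\nu_s}Q(s,a),
\end{equation}
where $\nu_s$ is an action distribution. The sum runs over states with more than one
action, which we require to occur in $\mD$ if $\alpha>0$. COMBO is the case $\alpha=0$.
Outside Section~\ref{sec:variance} we only use that $R$ is convex and Lipschitz, so those
results also cover the strict variant of DROMO.

At a given pair, the conditional probabilities that a sample is synthetic or real are
\[
x=f\rho/d_f,\qquad y=1-x .
\]
The regression in \eqref{eq:update} therefore backs up through the matrix
\[
P\big((s,a),(s',a')\big)=\big[x(s,a)\hat T(s'|s,a)+y(s,a)\tilde T(s'|s,a)\big]\,\pi(a'|s').
\]
The analyses of \citet{combo} and \citet{dromo} use constant weights in place of $x$ and
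$y$. The two descriptions agree when $\hat T=\tilde T$. Otherwise we follow the regression
itself.

\section{Gap Expansion across Iterations}\label{sec:reduction}

In this section we reduce gap expansion to the sign of one scalar function. Let
\[
\Delta_k=\big(\E_d\hat Q^k-\E_\rho\hat Q^k\big)-\big(\E_dQ^k-\E_\rho Q^k\big).
\]
The conclusion of \citet[Theorem 4.4]{dromo} is $\Delta_k>0$. We call a schedule
\emph{expanding} if this holds for all $k\ge1$. Define
\[
p=\frac{\rho-d}{d_f},\qquad c_j=(\rho-d)^\top P^jp,\qquad
\Gamma(t)=\sum_{j\ge0}c_jt^j=(\rho-d)^\top(I-tP)^{-1}p\quad(0\le t<1).
\]

\begin{lemma}[Gap response]\label{lem:response}
There is a constant $C$, depending on the instance and $\alpha$ but not on $k$ or the
schedule, such that
\[
\Big|\Delta_k-\sum_{j=0}^{k-1}\gamma^jc_j\beta_{k-j}\Big|\le C .
\]
If $\alpha=0$ and all rewards vanish, we may take $C=0$.
\end{lemma}

The one-step guarantee corresponds to $c_0=\sum(\rho-d)^2/d_f>0$. The later coefficients
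decide how fast the weights must grow.

\begin{lemma}[Schedules]\label{lem:schedule}
The following hold for every instance and every fixed $\alpha$.
\begin{enumerate}
\item[(i)] If $\Gamma(\gamma)\ne0$, there are $\bar\beta$ and $\bar k$ such that $\Delta_k$ has
the sign of $\Gamma(\gamma)$ for every constant weight $\beta\ge\bar\beta$ and every
$k\ge\bar k$.
\item[(ii)] If $0<t\le\gamma$ and $\Gamma>0$ on $[0,t]$, then every sufficiently large
$\beta_1$ begins an expanding schedule with $\beta_{k+1}=(\gamma/t)\beta_k$ for all large
$k$.
\item[(iii)] If $0<t<\gamma$ and $\Gamma(t)<0$, then every expanding schedule with
$\beta_1>C/\big((1-t/\gamma)|\Gamma(t)|\big)$ satisfies
$\limsup_k\beta_k^{1/k}\ge\gamma/t$.
\end{enumerate}
\end{lemma}

We call an instance \emph{stable} if $\Gamma>0$ on $[0,\gamma]$, and \emph{reversing} if
$\Gamma(\gamma)<0$. A stable instance has an expanding schedule that is eventually constant.
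On a reversing instance, every large constant weight eventually shrinks the gap. Moreover,
(iii) applies by continuity, so an expanding schedule that starts from a large weight must
grow exponentially. When $C=0$ the condition on $\beta_1$ is automatic, because
$\Delta_1=c_0\beta_1$.

\section{Theoretical Analysis of Gap Expansion}\label{sec:main}

We treat exact models, inexact models and large variance weights in turn. All proofs are in
the appendices.

\subsection{Exact Models}\label{sec:exact}

\begin{theorem}[Sharp gap inequality]\label{thm:exact}
Fix $f,\gamma\in(0,1)$. On every instance with zero model error, and for every
$0\le t\le\min\{f,\gamma\}$, we have $\Gamma(t)>0$ and
\begin{equation}\label{eq:sharp}
\Gamma(t)\ \ge\ \frac{f-t}{f(1-f)^2(1-t)}\,\KL(\rho\,\|\,d_f).
\end{equation}
Conversely, there are deterministic three-state population instances with $\hat T=T$,
indexed by $\delta>0$, such that for every $t\in[0,1)$,
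\[
\lim_{\delta\to0}\frac{\Gamma(t)}{\KL(\rho\,\|\,d_f)}=\frac{f-t}{f(1-f)^2(1-t)} .
\]
\end{theorem}

The inequality needs neither coverage nor flow consistency of the data. The same three-state
family shows that its constant is optimal and that $\Gamma(t)$ can be negative for any $t>f$.

\begin{corollary}[Threshold and optimal growth]\label{cor:exact}
Consider instances with zero model error, and any fixed $\alpha$.
\begin{enumerate}
\item[(a)] If $f\ge\gamma$, every instance is stable. If $f<\gamma$, some three-state
population instance is reversing.
\item[(b)] If $f<\gamma$, every instance has an expanding schedule with
$\beta_k=O((\gamma/f)^k)$. For each $\lambda<\gamma/f$, there is a three-state population
instance on which every expanding schedule with sufficiently large $\beta_1$ has
$\limsup_k\beta_k^{1/k}\ge\lambda$. For $\alpha=0$, no condition on $\beta_1$ is needed.
\end{enumerate}
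\end{corollary}

In the example, the data visit a branch that $\pi$ rarely enters, and there $\pi$ would take
an unseen action. A data pair on that branch receives the bonus $\beta/(1-f)$ once. It then
bootstraps from the unseen action, which receives the penalty $\beta/f$ at every later step.
The two balance when $1/(1-f)=\gamma H/f$, that is, when $f=\gamma$.
Theorem~\ref{thm:exact} says that no MDP is worse.

\begin{remark}[Other penalties]\label{rem:psi}
Replace $p$ by $\psi(\rho/d)$ for a continuous $\psi:[0,\infty]\to\mathbb R$. The same family
shows that $(\rho-d)^\top(I-\gamma P)^{-1}\psi(\rho/d)$ can be nonnegative on all instances
with zero model error only if
\[
\psi(1)-\psi(0)\ \ge\ \gamma H\,\big(\psi(\infty)-\psi(1)\big).
\]
The penalty $p$ with $f=\gamma$ attains equality. So no other such function of the density
ratio achieves gap expansion with a smaller bonus for the same penalty on unseen pairs.
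\end{remark}

\subsection{Inexact Models}\label{sec:error}

For $\varepsilon\in(0,1]$, let
\[
\theta_*(H,\varepsilon)=\frac{\varepsilon}{H\,\phi(1+\varepsilon H)} .
\]

\begin{theorem}[Sharp threshold under model error]\label{thm:error}
For every $\eta\in(0,1)$ there is $K_\eta$ such that the following hold whenever
$\varepsilon\in(0,1]$ and $\varepsilon H^2\ge K_\eta$.
\begin{enumerate}
\item[(a)] If $1-f\le(1-\eta)\theta_*$, every flow-consistent instance with model error at
most $\varepsilon$ is stable.
\item[(b)] If $1-f\ge(1+\eta)\theta_*$, some population instance with model error at most
$\varepsilon$ is reversing. Its model is wrong at no more than one state-action pair.
\end{enumerate}
\end{theorem}

Taking $\varepsilon=1$ in (a) gives a guarantee for an arbitrary model. To combine the two
theorems, let $\theta(H,\varepsilon)$ be the supremum of all $\theta\in[0,1)$ such that every
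flow-consistent instance with $1-f\le\theta$ and model error at most $\varepsilon$ is stable.

\begin{corollary}[Critical fraction of real data]\label{cor:critical}
We have $\theta(H,0)=1/H$. For all sufficiently large $H$ and all $\varepsilon\in[0,1]$, up to
universal constant factors,
\[
\theta(H,\varepsilon)\asymp\frac1{H+H^2\log(1+\varepsilon H)} .
\]
Moreover, $\theta/\theta_*\to1$ as $\varepsilon H^2\to\infty$. In particular,
$\theta\sim2/(\varepsilon H^3)$ when $H^{-2}\ll\varepsilon\ll H^{-1}$, and
$\theta\sim1/(H^2\log H)$ for each fixed $\varepsilon>0$.
\end{corollary}

Since $\Gamma(\gamma)$ is continuous in $(d,\tilde T)$, a reversing population instance
remains reversing, with probability tending to one, when its data are replaced by a growing
i.i.d.\ sample and its model is kept fixed.

\subsection{Large Variance Weights}\label{sec:variance}

So far $\alpha$ has been fixed. We now let it scale with a constant weight $\beta$. Write
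$\tau_s=\alpha/\sqrt{|\mD(s)|}$ for the variance weight at a state in \eqref{eq:R}, and let
$f_0=\min\{f,1-f\}$.

\begin{theorem}[Limits of variance regularization]\label{thm:variance}
Fix $f\in(0,1)$.
\begin{enumerate}
\item[(a)] There is $c>0$, depending only on $f$, such that for every sufficiently large $H$
some five-state population instance with $\hat T=T$ has the following property. For all
$\beta>0$, all $\nu_s$ and all weights $\tau_s\le cH\beta$, we have
$\limsup_k\Delta_k\le-cH\beta$.
\item[(b)] In any instance, let $\nu_s$ be $d_f(\cdot|s)$, or the mixture of $\pi(\cdot|s)$
and $d(\cdot|s)$ with weights $f$ and $1-f$ in either order. If all weights satisfy
$\tau_s\ge H(R_{\max}+\beta/f_0)/\sqrt{f_0}$, then $\hat Q^k(s,a)$ does not depend on $a$, for
any $k$ and $s$.
\end{enumerate}
\end{theorem}

For $\beta\ge R_{\max}$, both bounds are of order $H\beta$. Preventing the reversal therefore
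takes a variance weight within a constant factor of one that leaves the actor no signal.

\section{Related Work}

\subsection{Off-policy Evaluation}

With $u=(I-\gamma P)^{-1}p$, we have $\Gamma(\gamma)=\E_{d_f}[u\,(I-\gamma P)u]$. This
quadratic form governs the stability of temporal-difference learning. It is positive definite
under on-policy sampling \citep{tvr}, and \citet{kolter} and \citet{etd} reweight off-policy
samples to restore positivity. Definiteness cannot explain Theorem~\ref{thm:exact}: in our
three-state family the form is indefinite for small $\delta$, whatever $f$ and $\gamma$ are
(Appendix~\ref{app:exact}). We keep the standard idea of summing a potential against a flow
inequality. The additional ingredient is an entropy potential adapted to the relation between
$p$ and $d_f$.

\subsection{Model-free offline reinforcement learning}

The notion of gap expansion is due to \citet{cql}. Their theorem is explicit that the weight
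depends on the iteration. It concerns a different update and a gap at each state, and our
results do not contradict it. The standard-deviation term comes from the correspondence
between variance regularization and $\chi^2$-robust optimization \citep{dn}.

\subsection{Model-based offline reinforcement learning}

The closest result is Theorem 4.4 of \citet{dromo}. It holds when the newest weight is chosen
after the earlier ones, which is how its proof proceeds. Corollary~\ref{cor:exact} gives the
exact cost of that choice, and shows that the statement is false for a single large weight
when $f<\gamma$. \citet{combo} derive the penalty $p$ and show that $\E_\rho p\ge0$. This
controls the estimated return from the rollouts' initial distribution, a different quantity
from the gap. They also select hyperparameters by minimizing $\E_\rho\hat Q-\E_d\hat Q$. For a
fixed policy, the converged value of that criterion is affine in $\beta$ with slope
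$-\Gamma(\gamma)$, so our thresholds say when it must decrease in $\beta$.

Other limitations of these critics have different causes. \citet{rambo} observe local maxima
in COMBO's Q-function, \citet{edge} study errors caused by truncating rollouts, and
\citet{plato} quantify the critic bias from mixing in the samples of a wrong model. Our
three-state example has an exact model, untruncated rollouts and exact minimization. We know
of no earlier threshold for gap expansion with bounded weights.

\section{Conclusion and Discussion}

We have determined how far the one-step gap expansion of DROMO extends across iterations. It
survives with bounded weights in every MDP only when almost all training samples are synthetic.
The admissible fraction of real data is $1/H$ with an exact model, and about $1/(H^2\log H)$
with a fixed model error.

These are worst-case statements about tabular evaluation of a fixed policy. They do not bound
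the return of the policy that a full actor-critic run produces. Under model error, the
positive result uses flow consistency, and when $\varepsilon H^2$ is a positive constant we have
found the threshold only up to constant factors. Finding that constant, and allowing the policy
to change between updates, remain open.

\begin{thebibliography}{10}
\bibitem[Duchi and Namkoong(2019)]{dn}
J.~Duchi and H.~Namkoong. Variance-based regularization with convex objectives.
\emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Jeong et~al.(2026)]{plato}
C.-H. Jeong, K.~Shin, H.~Sul, and B.-T. Zhang. Pessimistic latent task-aware optimization for
robust offline meta-reinforcement learning. arXiv:2610.15428, 2026.

\bibitem[Kolter(2011)]{kolter}
J.~Z. Kolter. The fixed points of off-policy TD. In \emph{NeurIPS}, 2011.

\bibitem[Kumar et~al.(2020)]{cql}
A.~Kumar, A.~Zhou, G.~Tucker, and S.~Levine. Conservative Q-learning for offline reinforcement
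learning. In \emph{NeurIPS}, 2020. arXiv:2006.04779.

\bibitem[Liu et~al.(2021)]{dromo}
R.~Liu, Z.~Chen, and D.~Zhong. DROMO: Distributionally robust offline model-based policy
optimization. arXiv:2109.07275, 2021.

\bibitem[Rigter et~al.(2022)]{rambo}
M.~Rigter, B.~Lacerda, and N.~Hawes. RAMBO-RL: Robust adversarial model-based offline
reinforcement learning. In \emph{NeurIPS}, 2022. arXiv:2204.12581.

\bibitem[Sims et~al.(2024)]{edge}
A.~Sims, C.~Lu, J.~Foerster, and Y.~W. Teh. The edge-of-reach problem in offline model-based
reinforcement learning. arXiv:2402.12527, 2024.

\bibitem[Sutton et~al.(2016)]{etd}
R.~S. Sutton, A.~R. Mahmood, and M.~White. An emphatic approach to the problem of off-policy
temporal-difference learning. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Tsitsiklis and Van Roy(1997)]{tvr}
J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function
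approximation. \emph{IEEE Transactions on Automatic Control}, 42(5), 1997.

\bibitem[Yu et~al.(2021)]{combo}
T.~Yu, A.~Kumar, R.~Rafailov, A.~Rajeswaran, S.~Levine, and C.~Finn. COMBO: Conservative
offline model-based policy optimization. In \emph{NeurIPS}, 2021. arXiv:2102.08363.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section \ref{sec:reduction}}

\begin{proof}[Proof of Lemma \ref{lem:response}]
The objective in \eqref{eq:update} is strongly convex. Let $\bar r(s,a)$ be the conditional
mean of the sampled reward. The optimality condition is
\begin{equation}\label{eq:foc}
\hat Q^k=\bar r+\gamma P\hat Q^{k-1}-\beta_kp-\alpha\xi_k/d_f,
\qquad\xi_k\in\partial R(\hat Q^k).
\end{equation}
Unrolling it gives
\[
\hat Q^k-Q^k=-\sum_{j<k}\beta_{k-j}\gamma^jP^jp
+\Big[\sum_{j<k}\gamma^jP^j\big(\bar r-\alpha\xi_{k-j}/d_f\big)-Q^k\Big].
\]
Since $R$ is Lipschitz, its subgradients are bounded. So the bracket is bounded uniformly in
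$k$ and the schedule, and it vanishes if $\alpha$ and the rewards do. Take the inner product
with $d-\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:schedule}]
The $c_j$ are bounded, so $\sum_{j<k}\gamma^jc_j\to\Gamma(\gamma)$. This proves (i).

For (ii), let $m=\min_{[0,t]}\Gamma>0$, and choose $n\ge1$ with
$n^{-1}\sum_jj^2\gamma^j|c_j|\le m/2$. For integers $k$ put
$z_k=(t/\gamma)\min\{1,(k-1)_+/n\}$, and set $\beta_k=\beta_{k-1}/z_k$ for $k\ge2$. This
schedule is nondecreasing and has the required final ratio. The product
$z_kz_{k-1}\cdots z_{k-j+1}$ equals $\beta_{k-j}/\beta_k$ for $j<k$, and is zero for $j\ge k$.
Its factors lie in $[0,1]$ and are within $j/n$ of $z_k$, so it is within $j^2/n$ of $z_k^j$.
Hence
\[
\Delta_k\ge\beta_k\big(\Gamma(\gamma z_k)-m/2\big)-C\ge\beta_1m/2-C,
\]
which is positive for large $\beta_1$.

For (iii), put $z=t/\gamma$. If $\sum_k\beta_kz^k$ were finite, Lemma~\ref{lem:response} would
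give
\[
0<\sum_{k\ge1}\Delta_kz^k\le\Gamma(t)\sum_{k\ge1}\beta_kz^k+\frac{Cz}{1-z}
\le z\Big(\frac C{1-z}-|\Gamma(t)|\beta_1\Big)<0 .
\]
So the series diverges, and the root test gives the claim.
\end{proof}

\section{Missing Proofs in Section \ref{sec:main}}

Let $q=x-f$. Then $q=f(1-f)p$, so $q$ is not identically zero, and
\begin{equation}\label{eq:G}
G:=\E_{d_f}[qU]=f^2(1-f)^2\,\Gamma(t),\qquad\text{where }U=(I-tP)^{-1}q .
\end{equation}

\subsection{Missing Proofs in Section \ref{sec:exact}}\label{app:exact}

Let $\Phi(u)=\phi(1-u)$ for $u\le1$. It is convex and nonnegative, with $\Phi(0)=0$.

\begin{lemma}\label{lem:scalar}
Let $x\in[0,1]$, $w\le1$, $u=x-f+fw$ and $z=f(1-w)$. Then
\[
(x-f)u\ \ge\ x\big[\Phi(u)-f\Phi(w)\big]+fz\,\phi(x/f).
\]
The inequality is strict if $z=0$ and $0<x<1$.
\end{lemma}

\begin{proof}
Note that $u=x-z$. Suppose first that $x,z>0$. Since $1-u=(1-x)\cdot1+x\cdot(z/x)$, convexity
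gives
\[
\Phi(u)\le x\phi(z/x)=z\log(z/x)-z+x .
\]
Also $f\Phi(w)=f\phi(z/f)=z\log(z/f)-z+f$. The right side of the claim is therefore at most
\[
x\big[z\log(f/x)+x-f\big]+z\big[x\log(x/f)-x+f\big]=(x-f)(x-z).
\]
The cases $x=0$ and $z=0$ follow by continuity. For $z=0$ the claim reads
$x^2\ge x\phi(1-x)$, which is strict for $0<x<1$ by strict convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{The inequality.} Since $q\le1-f$ and $t\le f$, we have $U\le(1-f)/(1-t)\le1$. At each
pair, apply Lemma~\ref{lem:scalar} with $u=U$ and $w=(t/f)PU\le1$. Then
\[
z=f-tPU\ge\frac{f-t}{1-t},\qquad f\Phi(w)\le t\,\Phi(PU)\le t\,P\Phi(U),
\]
where we used $\Phi(0)=0$ and convexity. With zero model error, $P$ agrees with the model on
the support of $\rho$. Hence \eqref{eq:flow-rho} and $t\le\gamma$ give $tP^\top\rho\le\rho$.
Using $d_fx=f\rho$,
\[
\E_{d_f}\big[x(\Phi(U)-f\Phi(w))\big]\ge f\,(\rho-tP^\top\rho)^\top\Phi(U)\ge0 .
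\]
Finally $x/f=\rho/d_f$, so $\E_{d_f}\phi(x/f)=\KL(\rho\|d_f)$. Thus
\[
G\ge f\,\E_{d_f}\big[z\,\phi(x/f)\big]\ge\frac{f(f-t)}{1-t}\,\KL(\rho\|d_f),
\]
which is \eqref{eq:sharp}.

\emph{Strict positivity.} Suppose $G=0$. Then at every pair $z\phi(x/f)=0$, and
Lemma~\ref{lem:scalar} holds with equality. A pair with $x\ne f$ must have $z=0$, hence $U=x$
and $x\in\{0,1\}$. So $qU\ge0$ everywhere, with $qU>0$ where $x=1$. As $G=0$, no pair has
$x=1$. Therefore $x\le f$ everywhere, that is, $\rho\le d$. This contradicts $\rho\ne d$.

\emph{The example.} The initial state $o$ has actions $0$ and $1$, leading to absorbing states
$s_0$ and $s_1$. State $s_0$ has one action, and $s_1$ has actions $0$ and $1$. For
$0<\delta\le1/2$, set
\[
\pi_b(1|o)=\delta,\qquad\pi_b(1|s_1)=1,\qquad\pi(1|o)=\delta^2,\qquad\pi(0|s_1)=1 .
\]
The occupancies and penalties are as follows. The two pairs in the first row have the same
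ratio $\rho/d$.
\begin{center}
\begin{tabular}{lccc}
\toprule
pairs & $\rho$ & $d$ & $p$\\
\midrule
$(o,0)$ and $s_0$, in total & $1-\delta^2$ & $1-\delta$ & $O(\delta)$\\
$(o,1)$ & $h\delta^2$ & $h\delta$ & $-1/(1-f)+O(\delta)$\\
$(s_1,1)$ & $0$ & $\gamma\delta$ & $-1/(1-f)$\\
$(s_1,0)$ & $\gamma\delta^2$ & $0$ & $1/f$\\
\bottomrule
\end{tabular}
\end{center}
For $j\ge1$, the vector $P^jp$ equals $p$ on the first row and $1/f$ on the others. Hence
$c_0=\delta/(1-f)+O(\delta^2)$, and $c_j=c_1=-\delta/f+O(\delta^2)$ for all $j\ge1$. Summing,
\[
\Gamma(t)=\frac{\delta\,(f-t)}{f(1-f)(1-t)}+O(\delta^2).
\]
In $\KL(\rho\|d_f)=\sum d_f\,\phi(\rho/d_f)$, the two middle rows contribute
$(1-f)\delta+o(\delta)$ and the others $O(\delta^2)$. This gives the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Part (a) is immediate from Theorem~\ref{thm:exact}. The upper bound in (b) is
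Lemma~\ref{lem:schedule}(ii) with $t=f$. For the lower bound, choose $t\in(f,\gamma)$ with
$\gamma/t\ge\lambda$. Take $\delta$ so small that $\Gamma(t)<0$, and apply
Lemma~\ref{lem:schedule}(iii).
\end{proof}

The table also gives
\[
(\rho-d)^\top(I-\gamma P)^{-1}\psi(\rho/d)
=\delta\big[H\psi(1)-\psi(0)-\gamma H\psi(\infty)\big]+o(\delta),
\]
which proves Remark~\ref{rem:psi} because $H=1+\gamma H$. To see that the form
$\E_{d_f}[u(I-\gamma P)u]$ is indefinite, take $u(s_1,1)=1$, $u(s_1,0)=2/\gamma$ and $u=0$
elsewhere. The form then equals $-(1-f)\gamma\delta+O(\delta^2)$, while it is positive on
nonzero constants.

\subsection{Missing Proofs in Section \ref{sec:error}}

Write
\[
M=(1-f)H,\qquad\Lambda=1+\varepsilon H,\qquad\omega=\varepsilon\Lambda/\phi(\Lambda),
\]
so that $(1-f)/\theta_*=M\phi(\Lambda)/\varepsilon$. Since $\phi(1+v)=\int_0^v\log(1+u)\,du$
has an increasing concave integrand that vanishes at zero, for $v\ge0$ and $\lambda\ge1$ we have
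\begin{equation}\label{eq:phi}
\tfrac12v\log(1+v)\le\phi(1+v)\le v\log(1+v),\qquad\phi(1+\lambda v)\le\lambda^2\phi(1+v).
\end{equation}
As $\varepsilon H^2\to\infty$, both $h$ and $\omega$ tend to zero, uniformly in
$\varepsilon\in(0,1]$. To see this for $\omega$, put $v=\varepsilon H$. Then
\[
\omega\le\min\Big\{1,\frac{v^2}{\varepsilon H^2}\Big\}\frac{1+v}{\phi(1+v)} .
\]
The last fraction tends to zero as $v\to\infty$, and $v^2$ times it is bounded on bounded sets.

\begin{proof}[Proof of Theorem \ref{thm:error}(a)]
After renaming $\eta$, we may assume that $0<\eta\le1/20$ and
$M\phi(\Lambda)\le(1-17\eta)\varepsilon$. In particular $M\Lambda\le\omega$. Put
\[
\zeta=\eta^3/100,\qquad\kappa=\eta/\Lambda,\qquad\sigma=(1-7\eta)h,
\]
and take $\varepsilon H^2$ so large that $M\Lambda\le\zeta$ and $h\le\zeta$. Then
$M,\sigma\le\zeta$ and $M/(\kappa\eta)\le\eta/100$.

\textbf{Step 1: notation.} Fix $t\in[0,\gamma]$. We must show $G>0$ in \eqref{eq:G}. At a pair
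where $\rho$ or $d$ vanishes, set the unused kernel equal to the other one. Next, multiply both
kernels by $t/\gamma$ and send the remaining mass to a terminal state $\dagger$. The new kernels
are within $\varepsilon$ in total variation at every pair, and they satisfy \eqref{eq:flow-rho}
and \eqref{eq:flow-d} at the original states. Let $V(s)=\sum_a\pi(a|s)U(s,a)$ and
$V(\dagger)=0$. Then
\[
U=q+\gamma(xW+y\tilde W),\qquad W=\hat TV,\qquad\tilde W=\tilde TV .
\]
All values of $U$ and $V$ lie in $[M-H,M]$. Since $q=hM-y$, we also have
\begin{equation}\label{eq:Uy}
U\le M-y .
\end{equation}
There are probability kernels $T_0,T_1,T_2$ with $\hat T=(1-\varepsilon)T_0+\varepsilon T_1$
and $\tilde T=(1-\varepsilon)T_0+\varepsilon T_2$. Put $w_i=T_iV\in[M-H,M]$.

\textbf{Step 2: potentials.} For $u\le M$, define an entropy potential and a Huber potential,
\[
A(u)=M^2\phi(1-u/M)+\tfrac\kappa2u^2,\qquad B(u)=\max_{|b|\le\sigma}\big(bu-\tfrac12b^2\big).
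\]
Both are convex and nonnegative and vanish at zero, and $A$ is $\kappa$-strongly convex. Also
$B(u)\le\min\{u^2/2,\sigma|u|\}$. Halving the maximizer shows that $B(2u)\le4B(u)$, so by
convexity $B(u+u')\le2B(u)+2B(u')$. At each pair let
\[
J=x\Big[A(U)-\tfrac\kappa2(U-V)^2-\gamma\,\hat T(A\circ V)\Big]
+y\Big[B(V)-\gamma\,\tilde T(B\circ V)\Big],
\]
where $V$ on its own is evaluated at the state of that pair. By strong convexity, the
$\pi$-average of $A(U)-\frac\kappa2(U-V)^2$ is at least $A(V)$. Since $d_fx=f\rho$ and
$d_fy=(1-f)d$, the two flow inequalities give $\E_{d_f}J\ge0$. As $U$ is not identically zero,
it suffices to prove at each pair that
\begin{equation}\label{eq:pointwise}
(1+\kappa)qU\ge J,\qquad\text{strictly if }U\ne0 .
\end{equation}
If $U=M$, then $y=0$ and the next value is $M$ almost surely. In that case
$J\le hM^2(1+\kappa/2)<(1+\kappa)qU$. From now on let $U<M$.

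\textbf{Step 3: scalar estimates.} Put
\[
L=\log(1-U/M),\qquad g=-ML,\qquad\ell=g-U=M(e^L-1-L),\qquad N=\max\{|U|,|g|\},
\]
and write $A'$ for $A'(U)=g+\kappa U$. The numbers $U,g,A'$ have the same sign, and
$|A'|\le2N$. If $U\le0$ then $N=|U|=\ell+|g|$, and otherwise $N=g$. Direct calculation gives
$UA'-A(U)=M\ell+\kappa U^2/2$. We use four estimates:
\begin{align}
\min\{N,N^2/M\}&\le4\ell,\label{eq:e1}\\
\min\{N^2,\sigma N\}&\le4\zeta\ell,\label{eq:e2}\\
yg^2&\le2M\ell,\label{eq:e3}\\
\varepsilon H|g|&\le\ell/\lambda+\lambda M\phi(\Lambda)
\qquad\text{if }U\le0\text{ and }\lambda\ge1.\label{eq:e4}
\end{align}
For \eqref{eq:e1}, let $v=N/M$. Then $\ell/M$ equals $v-\log(1+v)$ or $e^{-v}-1+v$. Both are at
least $\int_0^v\frac u{1+u}\,du\ge v^2/(2+2v)$. Estimate \eqref{eq:e2} follows from
\eqref{eq:e1} and $M,\sigma\le\zeta$. For \eqref{eq:e3}, Taylor's theorem gives
$\ell\ge\frac12ML^2\min\{1,e^L\}$, while \eqref{eq:Uy} gives $y\le\min\{1,Me^L\}$. For
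\eqref{eq:e4}, apply Young's inequality $vL\le(e^L-1-L)+\phi(1+v)$ with
$v=\lambda\varepsilon H$, and then \eqref{eq:phi}.

\textbf{Step 4: pairs with $x<\eta$.} Here $q\le-(1-2\eta)$, and $U\le-(1-2\eta)$ by
\eqref{eq:Uy}. Convexity and $A(0)=0$ give
\[
\gamma\hat T(A\circ V)\ge A(\gamma W)\ge A(U)+A'\cdot(\gamma W-U).
\]
Moreover $|U-\gamma W|=|q+\gamma y(\tilde W-W)|\le\Lambda$ and $B(V)\le\sigma H$. Hence
$J\le\eta\Lambda|A'|+1-7\eta$. By \eqref{eq:e4} with $\lambda=1$,
\[
\Lambda|A'|=|g|+\varepsilon H|g|+\eta|U|\le(1+\eta)|U|+1\le3|U| .
\]
Therefore
\[
(1+\kappa)qU-J\ge(1-5\eta)|U|-(1-7\eta)\ge(1-5\eta)(1-2\eta)-(1-7\eta)>0 .
\]

\textbf{Step 5: pairs with $x\ge\eta$.} By Jensen's inequality and strong convexity,
\[
\hat T(A\circ V)\ge A(U)+A'\cdot(W-U)+\tfrac\kappa2(1-\varepsilon)(w_0-U)^2,\qquad
\tilde T(B\circ V)\ge\varepsilon B(w_2).
\]
The equation for $U$ can be written as
\begin{equation}\label{eq:centered}
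\gamma x(W-U)+\gamma y(\tilde W-U)=hU-q .
\end{equation}
Using this and $xA(U)\le A(U)$, we obtain
\begin{align*}
x\big[A(U)-\gamma\hat T(A\circ V)\big]\le{}&qA'-h\big(UA'-A(U)\big)+\gamma yA'\cdot(\tilde W-U)\\
&-\tfrac\kappa2\gamma x(1-\varepsilon)(w_0-U)^2 .
\end{align*}
Since $A'=(1+\kappa)U+\ell$ and $q-hM=-y$, the first two terms on the right sum to
$(1+\kappa)qU-y\ell-h\kappa U^2/2$. Expand
$\tilde W-U=(1-\varepsilon)(w_0-U)+\varepsilon(w_2-U)$, and use $UA'\ge0$ and $x\ge\eta$. This
yields
\begin{equation}\label{eq:budget}
(1+\kappa)qU-J\ge\tfrac12h\kappa U^2+y\ell-E_1-E_2-E_3,
\end{equation}
where
\begin{align*}
E_1&=\gamma(1-\varepsilon)\big[yA'\cdot(w_0-U)-\tfrac12\kappa\eta(w_0-U)^2\big],\\
E_2&=yB(V)-\tfrac12\kappa\eta(V-U)^2,\\
E_3&=\gamma y\varepsilon\big[A'w_2-B(w_2)\big].
\end{align*}

\emph{We have $E_1\le5\eta y\ell$.} If $|U|\le M$, then $U^2\le4M\ell$ by \eqref{eq:e1}.
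Maximizing over $w_0$ and using \eqref{eq:e3},
\[
E_1\le\frac{y^2(A')^2}{2\kappa\eta}\le\frac{y(yg^2+U^2)}{\kappa\eta}
\le\frac{6My\ell}{\kappa\eta}\le\eta y\ell .
\]
If $U<-M$, then $|U|\le4\ell$. By \eqref{eq:centered},
\[
\gamma(1-\varepsilon)(w_0-U)=hU-q-\gamma\varepsilon(xw_1+yw_2-U).
\]
This is at most $\Lambda$ in absolute value, because $hU$ and $q$ both lie in $[-f,1-f]$. Use
this bound for the part $\kappa U$ of $A'$, and maximize over $w_0$ for the part $g$:
\[
E_1\le y\kappa\Lambda|U|+\frac{y^2g^2}{2\kappa\eta}
\le4\eta y\ell+\frac{My\ell}{\kappa\eta}\le5\eta y\ell .
\]

\emph{We have $E_2\le\eta y\ell$.} By \eqref{eq:e2}, $B(V)\le8\zeta\ell+2B(V-U)$. If $y\le2M$,
then
\[
2yB(V-U)\le2M(V-U)^2\le\tfrac12\kappa\eta(V-U)^2 .
\]
If $y>2M$, then \eqref{eq:Uy} gives $U<-y/2<-M$, so $y\le8\ell$ by \eqref{eq:e1}. Since
$\sigma^2\Lambda\le h^2(1+H)\le2\zeta$,
\[
2yB(V-U)-\tfrac12\kappa\eta(V-U)^2\le\frac{2y^2\sigma^2}{\kappa\eta}
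\le\frac{32\zeta}{\eta^2}\,y\ell .
\]
In both cases $E_2\le(8\zeta+32\zeta/\eta^2)y\ell\le\eta y\ell$.

\emph{We have $E_3\le(1-6\eta)y\ell$.} Let $b$ be the point of $[-\sigma,\sigma]$ nearest to
$A'$. By the definition of $B$,
\[
A'w_2-B(w_2)\le b^2/2+(A'-b)w_2 .
\]
Both $b^2$ and $\sigma|A'-b|$ are at most $\min\{(A')^2,\sigma|A'|\}$, which is at most
$16\zeta\ell$ by \eqref{eq:e2}. If $U>0$, then $w_2\le M$ and $\varepsilon M/\sigma\le2\zeta$
give $\varepsilon(A'-b)w_2\le32\zeta^2\ell$. If $U\le0$, then $w_2\ge-H$ gives
$\varepsilon(A'-b)w_2\le\varepsilon H(|A'|-\sigma)_+$. In this case
$|A'|=(1+\kappa)|g|+\kappa\ell$. Apply \eqref{eq:e4} with $\lambda=(1+\eta)/(1-8\eta)$:
\begin{align*}
\varepsilon H|A'|&\le(1+\eta)\varepsilon H|g|+\eta\ell\\
&\le(1-7\eta)\ell+\frac{(1+\eta)^2(1-17\eta)}{1-8\eta}\,\varepsilon
\ \le\ (1-7\eta)\ell+\varepsilon H\sigma .
\end{align*}
The last step uses $(1+\eta)^2(1-17\eta)\le(1-7\eta)(1-8\eta)$. For either sign of $U$, we get
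$E_3\le(8\zeta+1-7\eta)y\ell\le(1-6\eta)y\ell$.

The three bounds sum to $y\ell$. So \eqref{eq:budget} implies \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}(b)]
After renaming $\eta$, assume that $0<\eta\le1/2$ and
$M\ge M_0:=(1+2\eta)\varepsilon/\phi(\Lambda)$. If $M>1$, then $f<\gamma$ and
Corollary~\ref{cor:exact} applies. So let $M\le1$. Take $\varepsilon H^2\ge100$, which ensures
$f\ge\gamma\ge0.9$. Put
\[
v=\frac{\gamma f\varepsilon H}{1+\gamma M\varepsilon},\qquad\text{so that}\qquad
\frac{\gamma^2\varepsilon H}{1+M}\le v\le\varepsilon H .
\]
Let $n$ be the largest integer with $\gamma^{-n}\le1+v$. Since $v\ge h/\gamma$, we have $n\ge1$.

\textbf{Construction.} The initial state $o$ has three actions.
\begin{itemize}
\item Action \emph{main} leads to an absorbing state $s_0$ with one action.
\item Action \emph{short} leads to a state $s_1$.
\item Action \emph{long} starts a deterministic path of $n$ pairs $i_n,\ldots,i_1$, with
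$i_n=(o,\text{long})$. The intermediate states have one action, and $i_1$ leads to $s_1$.
\end{itemize}
State $s_1$ has one action. In the model it is absorbing. In the true MDP it moves to a state
$s_2$ with probability $\varepsilon$, and otherwise stays. This is the only error in the model.
At $s_2$, action \emph{back} leads to $s_1$ and action \emph{loop} stays at $s_2$. There $\pi$
always loops, and $\pi_b$ loops with probability $\xi\in(0,1)$.

The behavior policy never takes \emph{long}. Choose the other probabilities of \emph{long} and
\emph{short}, all proportional to a small $\delta>0$, so that
\[
f\rho(i_j)=\delta\gamma^{-j},\qquad f\rho(o,\text{short})=\delta\eta/\gamma,\qquad
d(s_1)=\rho(s_1).
\]
Then $f\rho(s_1)=\delta(1+\eta)H$ and $\rho(s_2)=0$, and $d_f>0$ at every pair. As $\xi\to0$,
the flow equations for $d$ give
\[
d(s_2)\to\gamma\varepsilon\,d(s_1),\qquad
d(o,\text{short})\to\frac{h(1+\gamma\varepsilon)}\gamma\,d(s_1)
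=\frac{\delta(1+\gamma\varepsilon)(1+\eta)}{f\gamma}.
\]
The last number lies between $\rho(o,\text{short})$ and $4\delta$.

\textbf{Values.} Take $t=\gamma$ in \eqref{eq:G}. At $s_2$ we have $q=-f$, so
$U(s_2,\text{loop})=-fH$. At $s_1$ we have $q=0$, and $P$ moves to $(s_2,\text{loop})$ with
probability $(1-f)\varepsilon$. Solving gives $U(s_1)=-Mv$. On the path $q=hM$. Hence
\[
U(i_j)=M-\gamma^jM(1+v),\qquad U(s_2,\text{back})=-f-\gamma Mv,\qquad
U(o,\text{short})=q-\gamma Mv .
\]

\textbf{The gap.} Let $G_0$ be the limit of $G/\delta$ as $\delta\to0$ and then $\xi\to0$. At
$(o,\text{main})$ and $s_0$, both $q$ and $U$ are $O(\delta)$. At $s_1$ we have $q=0$, and
$(s_2,\text{loop})$ has mass $O(\xi\delta)$. These pairs contribute nothing to $G_0$. Three
contributions remain.

The path contributes $-hM^2\sum_{j\ge1}(1+v-\gamma^{-j})_+$. Comparing with an integral,
\[
\sum_{j\ge1}(1+v-\gamma^{-j})_+\ge\int_0^\infty(1+v-\gamma^{-u})_+\,du-v
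=\frac{\phi(1+v)}{\log(1/\gamma)}-v\ge\gamma H\phi(1+v)-v .
\]
So the path contributes at most $-\gamma M^2\phi(1+v)+M^2\varepsilon$.

The pair $(s_2,\text{back})$ contributes
\[
(1+\eta)\gamma M\varepsilon\,(f+\gamma Mv)\le(1+\eta)M\varepsilon+2M^2\varepsilon\Lambda .
\]

At $(o,\text{short})$ we have $-y\le q\le0$, $d_fy\le4hM\delta$ and $y\le4hM/\eta$. Using
$h^2\le\varepsilon$, this pair contributes at most
\[
4hM\,(4hM/\eta+Mv)\le20M^2\varepsilon/\eta .
\]

By \eqref{eq:phi}, $\phi(1+v)\ge\gamma^4\phi(\Lambda)/(1+M)^2$. Adding the three bounds and
using $(1+M)^2\le4$,
\[
\frac{G_0}{M\varepsilon}\le1+\eta-\frac{M\phi(\Lambda)}{\varepsilon(1+M)^2}
\Big(\gamma^5-\frac{92\omega}\eta\Big).
\]
The last bracket is positive when $\varepsilon H^2$ is large. The function $M/(1+M)^2$ increases
on $[0,1]$, and $M_0\le2\omega$. Therefore
\[
\frac{G_0}{M\varepsilon}\le1+\eta-\frac{1+2\eta}{(1+2\omega)^2}
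\Big(\gamma^5-\frac{92\omega}\eta\Big).
\]
The right side tends to $-\eta$ as $\varepsilon H^2\to\infty$. Once it is negative, the instance
is reversing for small enough $\xi$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:critical}]
Corollary~\ref{cor:exact} gives $\theta(H,0)=1/H$, and Theorem~\ref{thm:error} gives
$\theta/\theta_*\to1$. The two special cases follow from $\phi(1+v)\sim v^2/2$ at zero and
$\phi(1+v)\sim v\log v$ at infinity.

Let $K=\max\{1,K_{1/2}\}$ and $H^2\ge K$. If $\varepsilon H^2\ge K$, then \eqref{eq:phi} gives
$\theta\asymp1/(H^2\log(1+\varepsilon H))$, and $H^2\log(1+\varepsilon H)\ge H/2$. If
$\varepsilon H^2<K$, then $H^2\log(1+\varepsilon H)\le KH$. In that case monotonicity in
$\varepsilon$ places $\theta$ between $\theta(H,K/H^2)\asymp1/H$ and $\theta(H,0)=1/H$.
\end{proof}

\subsection{Missing Proofs in Section \ref{sec:variance}}

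\begin{proof}[Proof of Theorem \ref{thm:variance}(a)]
Let $\lambda=2/(1-f)$ and $H\ge\lambda$. The states are $o,s_0,s_1,s_2,s_3$, and only $o$ and
$s_2$ have two actions. The states $s_0$ and $s_3$ are absorbing. At the initial state $o$,
action $0$ leads to $s_0$ and action $1$ to $s_1$. State $s_1$ moves to $s_2$ with probability
$\lambda h$, and otherwise stays. At $s_2$, action $0$ leads to $s_3$ and action $1$ to $s_0$.
For $0<\delta\le1/2$, set
\[
\pi_b(1|o)=\delta,\qquad\pi_b(1|s_2)=1,\qquad\pi(1|o)=\delta^2,\qquad\pi(0|s_2)=1 .
\]
Let $H\to\infty$ with $\delta$ fixed. The masses of $o$ and $s_2$ tend to zero. The limits of
$\rho-d$ at $s_0,s_1,s_3$ are, respectively,
\[
O(\delta),\qquad\frac{\delta^2-\delta}{1+\lambda},\qquad O(\delta^2).
\]
The vector $h(I-\gamma P)^{-1}p$ is bounded by $1/f_0$ in absolute value. Its limits at the same
states are
\[
O(\delta),\qquad\frac{p(s_1)+\lambda/f}{1+\lambda}\ge\frac1{1+\lambda},\qquad\frac1f,
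\]
where we used $p\ge-1/(1-f)$. Hence $\lim h\Gamma(\gamma)\le-\delta/(1+\lambda)^2+O(\delta^2)$.
Fix $\delta$ and $c'>0$, depending only on $f$, such that $\Gamma(\gamma)\le-2c'H$ for all large
$H$.

At $o$ and $s_2$, each action has $d_f(a|s)\ge f_0\delta^2$. A standard deviation is
$1$-Lipschitz in the supremum norm, so the entries of its subgradients are at most one in
absolute value. Let $\tau=\max_s\tau_s$. The last term of \eqref{eq:foc} is then at most
$\tau/(f_0\delta^2)$ in absolute value at these two states, and it vanishes elsewhere. Every path
visits each of the two states at most once. Unrolling \eqref{eq:foc} therefore gives
\[
\limsup_k\Delta_k\le\beta\,\Gamma(\gamma)+\frac{4\tau}{f_0\delta^2} .
\]
The claim follows with $c=c'f_0\delta^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}(b)]
Let $D=H(R_{\max}+\beta/f_0)$, and suppose inductively that $|\hat Q^{k-1}|\le D$. Then
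$Z=\bar r+\gamma P\hat Q^{k-1}-\beta p$ also satisfies $|Z|\le D$. Problem \eqref{eq:update}
separates over states. At a state with one action its solution is $Z$. At any other state $s$,
with $m=d_f(\cdot|s)$, it minimizes
\[
\tfrac12\E_m(Q-Z)^2+\tau_s\sd_{\nu_s}Q .
\]
Since $m$ is a convex combination of $\pi(\cdot|s)$ and $d(\cdot|s)$, each permitted choice of
$\nu_s$ satisfies $m\le\nu_s/f_0$. Let $\bar Z=\E_mZ$. For every $Q$, convexity of the square and
the Cauchy--Schwarz inequality give
\[
\tfrac12\E_m(Q-Z)^2-\tfrac12\E_m(\bar Z-Z)^2
\ge-\E_m\big[(Z-\bar Z)(Q-\E_{\nu_s}Q)\big]\ge-\frac D{\sqrt{f_0}}\,\sd_{\nu_s}Q .
\]
As $\tau_s\ge D/\sqrt{f_0}$, the unique minimizer is the constant $\bar Z$. It satisfies
$|\bar Z|\le D$, which completes the induction.
\end{proof}

\end{document}
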